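# Error bars for blind denoising: calibration and limit experiments for the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blind denoiser averages over a posterior for the unknown Gaussian noise level, computed from one $d$-dimensional observation. We ask whether this posterior has correct coverage at each fixed noise level. Over signal laws with covering complexity $k$, it is uniformly calibrated if and only if $k=o(d^{2/3})$. For $\sqrt d\lesssim k\lesssim d$, the worst-case coverage error is $\Theta(\min\{1,k^{3/2}/d\})$. Above the threshold, a 95% credible interval can have coverage tending to zero, even though the posterior contracts at the minimax rate. We explain the threshold by classifying local limit experiments. The limit is Gaussian for $k\ll\sqrt d$. For $\sqrt d\ll k\ll d^{2/3}$, the limits are exactly the shift-invariant experiments. For $k\gg d^{2/3}$, the model can simulate inference about the elapsed time of any Markov chain. For strongly log-concave signals, the coverage error is $O(d^{-1/2})$.

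## 1 Introduction

Diffusion models can work without being told the noise level of their input (Sun et al., 2025; Kadkhodaie et al., 2026). The optimal blind denoiser replaces the missing level by its posterior distribution. Existing theory describes the width of that posterior. Consider

$$Y=X+\sqrt a\,Z,\qquad X\sim P,\quad Z\sim\mathcal N(0,I_d),$$

with $P$ known and $a$ unknown. If the support of $P$ has covering complexity $k$, the posterior concentrates at the scale

$$w:=d^{-1/2}+k/d$$

(Kadkhodaie et al., 2026). Shen (2026) proved that this scale is minimax up to logarithmic factors.

A posterior of the right width can still assign the wrong probabilities. Bayes' rule guarantees calibration on average over the training distribution of noise levels, but a given image or sampling step has one particular level. Classical theory passes from the average to a fixed level through a Gaussian approximation. Shen's lower bound shows that for $k\gg\sqrt d$ the uncertainty can come mainly from a latent variance in the signal, which need not be Gaussian. This suggests the following question.

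*When can the posterior over the noise level be trusted at every level, and what replaces the Gaussian limit?*

### 1.1 Our Contributions

**A sharp threshold for calibration.** For $\sqrt d\lesssim k\lesssim d$, we determine the worst-case coverage error of posterior quantiles up to constants. It is $\min\{1,k^{3/2}/d\}$ at the worst noise level and $k/d$ on average over levels (Theorem 3.1). Strongly log-concave signals have error $O(d^{-1/2})$ at every level (Theorem 3.2).

**Limit experiments.** We identify exactly which statistical problems arise as local limits (Theorem 3.3). Together, the results give three regimes.

| Complexity | Local limits | Worst coverage of the equal-tailed 95% interval |
|---|---|---|
| $k\ll d^{1/2}$ | Gaussian shift | tends to 95% |
| $d^{1/2}\ll k\ll d^{2/3}$ | all shift-invariant experiments | tends to 95% |
| $d^{2/3}\ll k\le d$ | all Markov experiments | tends to 0 |

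**Proof ideas.** A single deterministic map lowers the noise variance by a small fraction $h$, at all levels simultaneously, with total variation error $O(h\sqrt k)$. An exact identity converts this approximate symmetry into a coverage bound. For the lower bounds, we use point clouds that pass from decodable to Gaussian-looking over a variance window of width $k^{-1/2}$. This width equals $k/d$ at $k=d^{2/3}$.

### 1.2 Prior Work

**Blind denoising.** The closest works are Shen (2026) and Kadkhodaie et al. (2026). They bound estimation error and posterior spread, but do not study coverage or limit experiments. Sun et al. (2025) and Sahraee-Ardakan et al. (2026) also use concentration of the noise posterior. Our constructions start from Shen's idea of approximating a Gaussian variance mixture by point clouds. We choose the cloud sizes at their critical values.

**Coverage of credible sets.** Posterior quantiles have exact coverage in location and scale families with invariant priors (Lindley, 1958), and approximate coverage in regular models (Welch and Peers, 1963). A boundary of the parameter space distorts coverage (Roe and Woodroofe, 2000). In our examples, the signal law creates an effective boundary at an interior noise level. Finocchio and Schmidt-Hieber (2020) found a non-Gaussian limit for the posterior of a noise variance, with fixed means and a Gaussian scale-mixture prior.

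**Comparison of experiments.** Le Cam (1973) showed that local limit experiments, when they exist, are translation invariant at almost every parameter value. We determine when invariance holds at every value, and what can occur otherwise. Our noise-reduction map is related to sample amplification (Axelrod et al., 2024), with the difference that the noise level is unknown.

**Random codes.** Our point-cloud lemma is the standard combination of threshold decoding (Shannon, 1957) and soft covering (Han and Verdú, 1993; Hayashi, 2006). The same transition is called collapse in the diffusion literature (Biroli et al., 2024).

## 2 Background

### 2.1 From the Noise Posterior to Coverage

Let $\mathcal N_b$ be the centered isotropic Gaussian law of variance $b$, with density $\varphi_b$. Write $P_b=P*\mathcal N_b$, with density $p_b$ and expectation $\mathbb E_b$. The true variance $a$ lies in $[1,2]$.

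Fix a positive $C^1$ prior density $\pi$ on $[a_0,a_1]=[1/2,3]$, such as one of the power laws used by Kadkhodaie et al. (2026). The posterior is $\Pi(db\mid y)\propto\pi(b)p_b(y)\,db$. For $u\in(0,1)$, let $q_u(y)$ be its $u$-quantile, and define

$$\operatorname{cov}_u(a):=P_a\bigl(a\le q_u(Y)\bigr).$$

Exact calibration means $\operatorname{cov}_u(a)=u$. The interval $(q_u,q_{u'}]$ has coverage $\operatorname{cov}_{u'}(a)-\operatorname{cov}_u(a)$. Constants may depend on $\pi$ throughout.

### 2.2 Local experiments

An *experiment* is a family $Q=(Q_t)_{t\in\mathbb Z}$ of laws on a standard Borel space. For finite $\mathcal T\subset\mathbb Z$, Le Cam's deficiency is

$$\operatorname{def}_{\mathcal T}(Q,Q'):=\inf_K\max_{t\in\mathcal T}\|Q_tK-Q'_t\|_{\rm TV},$$

where $K$ ranges over Markov kernels. Experiments *converge* to $Q$ if the deficiencies in both directions tend to zero for every finite $\mathcal T$.

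Put $Q_t^+=Q_{t+1}$. We call $Q$ *Markov* if $\operatorname{def}_{\mathcal T}(Q,Q^+)=0$ for all $\mathcal T$. We call it *shift-invariant* if, in addition, $\operatorname{def}_{\mathcal T}(Q^+,Q)=0$ for all $\mathcal T$.

Every location family is shift-invariant. The time-$t$ laws of any time-homogeneous Markov chain form a Markov experiment. A chain started at time zero is included by prefixing a deterministic countdown.

## 3 Results

### 3.1 Results for low intrinsic dimensionality

For $1\le k\le d$, let $\mathcal P_{\rm LD}(k)$ contain the laws whose support is covered by at most $e^k$ balls of radius one. This includes Shen's class, which uses smaller balls. All our constructions have at most $e^k$ atoms, so the results are unchanged for any smaller covering radius.

**Theorem 3.1 (Low intrinsic dimensionality).**

*(a) For every $P\in\mathcal P_{\rm LD}(k)$, $u\in(0,1)$ and $a\in[1,2]$,*

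$$-Cw\le \operatorname{cov}_u(a)-u\le C\sqrt k\,w,\qquad \int_1^2|\operatorname{cov}_u(b)-u|\,db\le Cw .$$

*(b) Fix $u$. There is a constant $C_u$ such that, for $C_u\sqrt d\le k\le d/C_u$,*

$$\sup_{P\in\mathcal P_{\rm LD}(k)}\ \sup_{a\in[1,2]}|\operatorname{cov}_u(a)-u|\asymp_u\min\Bigl\{1,\frac{k^{3/2}}d\Bigr\},$$

$$\sup_{P\in\mathcal P_{\rm LD}(k)}\int_1^2|\operatorname{cov}_u(a)-u|\,da\asymp_u\frac kd .$$

*(c) If $k/d^{2/3}\to\infty$, then $\sup_{P\in\mathcal P_{\rm LD}(k)}\sup_{a\in[1,2]}\operatorname{cov}_u(a)\to1$ for every fixed $u$.*

Since the classes increase with $k$, the coverage error vanishes uniformly exactly when $k=o(d^{2/3})$. With $u=0.025$, part (c) says that the truth can lie below the entire equal-tailed 95% interval with probability tending to one. By part (a), such levels form a set of vanishing measure whenever $k=o(d)$.

**Proof sketch.** We apply one identity twice, first to the heat equation and then to a transport equation. The lower bounds use critical point clouds. See Section 4 and Appendix B.

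### 3.2 Results for Strong Log-Concavity

Let $\mathcal P_{\rm SLC}(\alpha)$ contain the laws with density proportional to $e^{-V}$, where $V\in C^2$ and $\nabla^2V\succeq\alpha I_d$.

**Theorem 3.2 (Strong log-concavity).** *For every $\alpha>0$, $P\in\mathcal P_{\rm SLC}(\alpha)$, $u\in(0,1)$ and $a\in[1,2]$,*

$$|\operatorname{cov}_u(a)-u|\lesssim_\alpha d^{-1/2}.$$

**Proof sketch.** We use the same identity with the score at level $a$ as the transport field. A Poincaré inequality controls the residual. See Appendix C.

### 3.3 Results for limit experiments

Fix $a\in[1,2]$ and sequences $k=k_d$ and $\delta=\delta_d\to0$. Call $Q$ a *local limit* if $(P^{(d)}_{a+t\delta})_t$ converges to $Q$ for some sequence $P^{(d)}\in\mathcal P_{\rm LD}(k)$.

**Theorem 3.3 (Classification of local limits).**

*(a) If $k\ll\sqrt d$ and $\delta=d^{-1/2}$, every such sequence converges to the Gaussian shift $(\mathcal N(t,2a^2))_t$.*

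*(b) If $d^{-1/2}\ll\delta\ll k/d$ and $\delta\sqrt k\to0$, the local limits are exactly the shift-invariant experiments.*

*(c) If $d^{-1/2}\ll\delta\ll k/d$ and $\delta\sqrt k\to\infty$, the local limits are exactly the Markov experiments.*

Case (c) occurs for some $\delta$ precisely when $k\gg d^{2/3}$. In that case, the ability to add more noise is the only constraint that the Gaussian model places on its limits.

**Proof sketch.** Adding noise shifts the parameter up, and our transport map shifts it down when $\delta\sqrt k\to0$. For the converse, we store a trajectory of the chain in point clouds that become unreadable one after another. See Appendix D.

## 4 Techniques

### 4.1 Upper-bound techniques

Split the joint density at the true level:

$$A_a=\int_{a_0}^a\pi(b)p_b\,db,\qquad B_a=\int_a^{a_1}\pi(b)p_b\,db,\qquad H_a=(1-u)A_a-uB_a .$$

The event $q_u(y)<a$ is the set $E_a=\{H_a>0\}$. Hence $\operatorname{cov}_u(a)=1-P_a(E_a)$.

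Suppose $p_b$ approximately solves an evolution equation with generator $\mathcal L$. Integration in $b$ then expresses the coverage error through $\int_{E_a}\mathcal LH_a$. This integral is nonpositive for the Laplacian and zero for a transport operator. Integrating over the positivity set is the device behind Kato's inequality and Garsia's (1965) proof of the maximal ergodic lemma. It requires no approximation to the shape of the posterior.

### 4.2 Lower-bound techniques

The overlap between levels below and above $a$ is

$$\Gamma(a):=\int\min\{(1-u)A_a,\ uB_a\}\,dy .$$

Its derivative is $\pi(a)(\operatorname{cov}_u(a)-u)$. Miscalibration therefore measures how quickly the noise level becomes harder to estimate.

We mix several clouds that all stop being decodable at the same variance. Below that variance, subtracting the decoded signal reveals the noise, so $\Gamma$ is small. Above it, the clouds behave as Shen's variance mixture, so $\Gamma\gtrsim k/d$. The change occurs within an interval of length $O(k^{-1/2}+k/d)$.

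## 5 Conclusion

Gaussian limits, uniform calibration and consistent estimation hold up to three different complexities: $\sqrt d$, $d^{2/3}$ and $d$. Between the first two, an approximate symmetry keeps the posterior calibrated without a Gaussian limit.

Some questions remain. We have not shown that the bound $\sqrt{k/d}$ is sharp for $k\ll\sqrt d$, and we have not optimized the dependence on $\alpha$. Theorem 3.3 leaves open the boundary scalings, such as $\delta\sqrt k\asymp1$.

## A Preliminaries

In this appendix, $P$ belongs to either class. For $\mathcal P_{\rm SLC}(\alpha)$, we set $w=d^{-1/2}$ and let constants depend on $\alpha$. In both cases $P$ has all moments, so $p_b$ and $H_a$ are Schwartz functions.

We use two standard facts about an $\alpha$-strongly log-concave law (Bakry et al., 2014). It satisfies the Poincaré inequality $\operatorname{Var}f\le\alpha^{-1}\mathbb E\|\nabla f\|^2$. Also, $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-\alpha t^2/2}$ for every 1-Lipschitz $f$.

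### A.1 Posterior contraction

For $P\in\mathcal P_{\rm LD}(k)$, let $S$ be the set of covering centers, and let $\hat x(y)$ be a nearest point of $S$ to $y$.

**Lemma A.1 (Nearest center).** *Let $Y=X+\sqrt bZ$. There is a variable $G\ge0$ with $\mathbb P(G>x)\le2e^{k-x/2}$, and hence $\mathbb EG\lesssim k$, such that*

$$\|\hat x(Y)-X\|\le1+2\sqrt{bG},\qquad \bigl|\|Y-\hat x(Y)\|^2-b\|Z\|^2\bigr|\le2+bG .$$

*Proof.* Put $G=\max_{z\in S}\langle Z,e_z\rangle^2$, where $e_z$ is a unit vector parallel to $z-X$. The tail bound follows from a union bound conditional on $X$.

Let $\tau=\sqrt{bG}$. If $r=\|z-X\|$, then $\|Y-z\|^2-b\|Z\|^2$ lies between $r^2-2\tau r$ and $r^2+2\tau r$. Some center has $r\le1$. Thus $\hat r=\|\hat x(Y)-X\|$ satisfies

$$-\tau^2\le\hat r^2-2\tau\hat r\le\|Y-\hat x(Y)\|^2-b\|Z\|^2\le1+2\tau .$$

Both claims follow. ∎

We need posterior contraction with an exponential tail. The proof follows the testing method of Schwartz (1965).

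**Lemma A.2 (Contraction).** *For $b\in[a_0,a_1]$ and $t\ge0$,*

$$\mathbb E_b\,\Pi(\{b':|b'-b|\ge t\}\mid Y)\le Ce^{-ct/w}.$$

*Proof.* There is a statistic $\hat a$ such that, for all $b\in[a_0,a_1]$,

$$P_b(|\hat a-b|\ge t)\le Ce^{-cdt^2}\qquad\text{for }C_1w\le t\le3. \tag{A.1}$$

In the low-dimensional case, take $\hat a=\|Y-\hat x(Y)\|^2/d$ and use Lemma A.1 with $\chi^2$ concentration. In the log-concave case, take $\hat a=(\|Y-\mu\|^2-\mathbb E\|X-\mu\|^2)/d$ with $\mu=\mathbb EX$. The norm $\|Y-\mu\|$ is a Lipschitz function of $(X,Z)$. It therefore has Gaussian tails about its root mean square, which is $O(\sqrt d)$. This gives (A.1).

It suffices to treat $2C_1w\le t\le3$. Set

$$T=\{|\hat a-b|<t/2\},\qquad \bar p=\int\pi(b')p_{b'}\,db',\qquad \tilde p=\int_{|b'-b|\ge t}\pi(b')p_{b'}\,db' .$$

On $T$, we have $|\hat a-b'|\ge|b'-b|/2$ whenever $|b'-b|\ge t$. So (A.1) gives $P_b(T^c)\lesssim e^{-cdt^2}$ and $\int_T\tilde p\lesssim d^{-1/2}e^{-cdt^2}$.

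Take an interval $J\subset[a_0,a_1]$ of length $1/(10\sqrt d)$ containing $b$. For $b'\in J$, data processing gives

$$\int\frac{p_b^2}{p_{b'}}\le\int\frac{\varphi_b^2}{\varphi_{b'}}=\bigl(1-(1-b/b')^2\bigr)^{-d/2}\lesssim1 .$$

By Jensen's inequality, $1/\bar p\lesssim|J|^{-2}\int_Jp_{b'}^{-1}\,db'$. Hence $\int p_b^2/\bar p\lesssim\sqrt d$. Since $\tilde p\le\bar p$,

$$\int_Tp_b\frac{\tilde p}{\bar p}\le\int_Tp_b\sqrt{\frac{\tilde p}{\bar p}}\le\Bigl(\int\frac{p_b^2}{\bar p}\Bigr)^{1/2}\Bigl(\int_T\tilde p\Bigr)^{1/2}\lesssim e^{-cdt^2/2}.$$

Finally, $dt^2\ge(t/w)^2\gtrsim t/w$. ∎

### A.2 Coverage identities

**Lemma A.3 (From an evolution equation to coverage).** *Let $\mathcal L$ be either $\frac12\Delta$ or $f\mapsto-\operatorname{div}(\psi f)$, where $\psi$ is a smooth Lipschitz vector field. Let $\beta(b)$ be $1$ or $2b$. Suppose that on $[a_0,a_1]$,*

$$\beta(b)\,\partial_bp_b=\mathcal Lp_b+r_b,\qquad\int r_b^2/p_b\le\rho(b)^2 .$$

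*For $a\in[1,2]$, put $\mathcal E=w+\int\rho(b)e^{-c|b-a|/w}\,db$ with a sufficiently small constant $c>0$. Then $\operatorname{cov}_u(a)-u\ge-C\mathcal E$. In the transport case, $|\operatorname{cov}_u(a)-u|\le C\mathcal E$.*

*Proof.* Write $H=H_a$ and $E=E_a$. In the transport case,

$$\int_E\mathcal LH=-\int\operatorname{div}(\psi H^+)=0,$$

because $\psi H^+\in W^{1,1}$. In the Laplacian case, $\int\chi(H)\Delta H=-\int\chi'(H)\|\nabla H\|^2\le0$ for smooth nondecreasing $\chi$. Letting $\chi$ increase to $\mathbf 1_{(0,\infty)}$ gives $\int_E\mathcal LH\le0$.

Set $\gamma=\beta\pi$ and $R_b=\gamma'(b)p_b+\pi(b)r_b$, viewed also as a signed measure. Then

$$\pi(b)\mathcal Lp_b=\partial_b(\gamma(b)p_b)-R_b,\qquad R_b(\mathbb R^d)=\gamma'(b).$$

Integrate in $b$ and over $E$. For $b<a$, substitute $R_b(E)=\gamma'(b)-R_b(E^c)$. This gives the exact identity

$$\begin{aligned}\gamma(a)\bigl(\operatorname{cov}_u(a)-u\bigr)=&-\int_E\mathcal LH+(1-u)\gamma(a_0)P_{a_0}(E^c)-u\gamma(a_1)P_{a_1}(E)\\&+(1-u)\int_{a_0}^aR_b(E^c)\,db+u\int_a^{a_1}R_b(E)\,db.\end{aligned}\tag{A.2}$$

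On $E$, the posterior mass below $a$ exceeds $u$. On $E^c$, the mass above $a$ is at least $1-u$. Markov's inequality and Lemma A.2 therefore give

$$(1-u)P_b(E^c)\lesssim e^{-c(a-b)/w}\quad(b<a),\qquad uP_b(E)\lesssim e^{-c(b-a)/w}\quad(b>a).$$

The two endpoint terms in (A.2) are thus $O(e^{-c/(2w)})=O(w)$. For any set $T$, Cauchy–Schwarz gives $|R_b(T)|\lesssim(1+\rho(b))P_b(T)^{1/2}$. Since $u\le\sqrt u$ and $1-u\le\sqrt{1-u}$, the last two terms are $O(\mathcal E)$ uniformly in $u$. As $\gamma$ is bounded below, the lemma follows. ∎

**Lemma A.4 (Overlap).** *For $1\le a'<a''\le2$,*

$$\Gamma(a'')-\Gamma(a')=\int_{a'}^{a''}\pi(a)\bigl(\operatorname{cov}_u(a)-u\bigr)\,da. \tag{A.3}$$

*For $a\in[1,2]$, $0\le t\le1/2$ and any Borel set $T$,*

$$\Gamma(a)\lesssim\int_{a-t}^aP_b(T^c)\,db+\int_a^{a+t}P_b(T)\,db+we^{-ct/w}. \tag{A.4}$$

*Proof.* The integrand defining $\Gamma$ equals $(1-u)A_a-H_a^+$. Since $\partial_aH_a=\pi(a)p_a$, its derivative in $a$ is $\pi(a)p_a(1-u-\mathbf 1_{E_a})$ almost everywhere. Fubini's theorem gives (A.3).

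For (A.4), write $A_a=A^{\rm near}+A^{\rm far}$ and $B_a=B^{\rm near}+B^{\rm far}$, where "near" means $|b-a|\le t$. With $\bar p=A_a+B_a$,

$$\tfrac12\min\{A_a,B_a\}\le\frac{A_aB_a}{\bar p}\le\min\{A^{\rm near},B^{\rm near}\}+A^{\rm far}\frac{B_a}{\bar p}+B^{\rm far}\frac{A_a}{\bar p}.$$

The first term on the right is at most $A^{\rm near}\mathbf 1_{T^c}+B^{\rm near}\mathbf 1_T$. The ratios $B_a/\bar p$ and $A_a/\bar p$ are the posterior masses above and below $a$. By Lemma A.2, the other two terms therefore integrate to at most $C\int_t^\infty e^{-cx/w}dx$. ∎

### A.3 A divergence bound

For any signal law, including a point mass, and any smooth vector field $f$,

$$\int\frac{(\operatorname{div}(p_bf))^2}{p_b}\le\mathbb E_b\bigl[\|\nabla f\|_F^2+b^{-1}\|f\|^2\bigr]. \tag{A.5}$$

To see this, put $V=-\log p_b$. For compactly supported $f$, two integrations by parts show that the left side equals $\mathbb E_b[\operatorname{tr}((\nabla f)^2)+\langle f,\nabla^2V f\rangle]$. This is a classical Bochner identity, whose Gaussian case is the second-order Stein formula (Bellec and Zhang, 2021). Now use

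$$\nabla^2V=b^{-1}I-b^{-2}\operatorname{Cov}(X\mid Y=y)\preceq b^{-1}I.$$

General $f$ follows by a cutoff and Fatou's lemma.

## B Proofs for Low Intrinsic Dimensionality

### B.1 Upper bounds

**Lemma B.1 (Blind noise reduction).** *There is a smooth Lipschitz field $\psi$, independent of $b$, such that for all $b\in[a_0,a_1]$,*

$$2b\,\partial_bp_b=-\operatorname{div}(\psi p_b)+r_b,\qquad\int r_b^2/p_b\lesssim k .$$

*Its flow $\Phi_\tau$ satisfies $\|(\Phi_\tau)_\#P_b-P_{be^{2\tau}}\|_{\rm TV}\lesssim|\tau|\sqrt k$ whenever $b$ and $be^{2\tau}$ lie in $[a_0,a_1]$.*

*Proof.* Let $Z'$ be an independent standard Gaussian vector. Define

$$g(y)=\mathbb E\,\hat x(y+Z'),\qquad\psi(y)=y-g(y).$$

Since $\hat x$ is bounded, $\psi$ is smooth and Lipschitz. The identity $2b\,\partial_b\varphi_b(z)=-\operatorname{div}(z\varphi_b(z))$ gives

$$r_b(y)=-\int\operatorname{div}_y\bigl((g(y)-x)\varphi_b(y-x)\bigr)\,P(dx).$$

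Apply Cauchy–Schwarz in $x$, and then (A.5) for the point mass at $x$. This yields

$$\int r_b^2/p_b\le\mathbb E_b\bigl[\|\nabla g(Y)\|_F^2+2\|g(Y)-X\|^2\bigr].$$

We have $\partial_ig(y)=\mathbb E[(\hat x(y+Z')-x)Z_i']$ for any $x$. Bessel's inequality for the orthonormal system $1,Z_1',\dots,Z_d'$ gives

$$\|g(y)-x\|^2+\|\nabla g(y)\|_F^2\le\mathbb E\|\hat x(y+Z')-x\|^2 .$$

Lemma A.1 at variance $b+1$ now proves the first claim.

For the second, the density $p_{be^{2\tau}}$ solves the continuity equation in $\tau$ with velocity $\psi$ and source $r_{be^{2\tau}}$. The source has $L^1$ norm $O(\sqrt k)$. Push-forward by the flow preserves $L^1$ norms, so Duhamel's formula gives the claim for either sign of $\tau$. ∎

**Proof of Theorem 3.1(a).** Lemma A.3 for the heat equation, where $r_b=0$, gives $\operatorname{cov}_u(a)-u\ge-Cw$. The same lemma with the field of Lemma B.1 gives the upper bound $C\sqrt k\,w$.

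Taking $t=0$ in (A.4) shows $\Gamma(2)\lesssim w$. By (A.3), $\int_1^2\pi\,(\operatorname{cov}_u-u)\le Cw$. The negative part of the integrand is $O(w)$, so its absolute value also integrates to $O(w)$. ∎

### B.2 Random point clouds

**Lemma B.2 (Covering and decoding).** *Draw $x_1,\dots,x_J$ independently from $\mathcal N_v$ on $\mathbb R^m$, and let $\widehat P$ be their empirical law. For $b>0$, put*

$$I(b)=\tfrac m2\log(1+v/b),\qquad\ell=|I(b)-\log J|,\qquad\varepsilon=\frac{4mv}{b\ell^2}+e^{-\ell/4}.$$

*(a) If $\log J>I(b)$, then $\mathbb E\|\widehat P*\mathcal N_{b'}-\mathcal N_{b'+v}\|_{\rm TV}\le\varepsilon$ for all $b'\ge b$.*

*(b) If $\log J<I(b)$, there are decoding sets $D_j$, each determined by $x_j$, with the following two properties. For all $b'\le b$, $\mathbb P(x_j+\sqrt{b'}Z\notin D_j)\le\varepsilon$. For every fixed $y$, $\mathbb P(y\in D_j)\le\varepsilon/J$.*

*Proof.* Let

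$$\iota(x,y)=\log\frac{\varphi_b(y-x)}{\varphi_{b+v}(y)}=I(b)+\frac{\|y\|^2}{2(b+v)}-\frac{\|y-x\|^2}{2b}.$$

For every $y$, we have $\mathbb Ee^{\iota(x_j,y)}=1$. For $b'\le b$, the variable $\iota(x_j,x_j+\sqrt{b'}Z)$ has mean and variance

$$I(b)+\frac{mv(b-b')}{2b(b+v)}\ge I(b),\qquad \frac m2\cdot\frac{v^2+2b'v+(b'v/b)^2}{(b+v)^2}\le\frac{mv}b .$$

For (b), take $D_j=\{y:\iota(x_j,y)>\log J+\ell/2\}$ and apply the inequalities of Chebyshev and Markov.

For (a), data processing reduces the claim to $b'=b$. The density ratio of the two laws is $J^{-1}\sum_je^{\iota(x_j,y)}$. Split this sum according to whether $\iota(x_j,y)\le\log J-\ell/2$. The first part has variance at most $e^{-\ell/2}$ for each $y$. The mean of the second part, integrated against $\varphi_{b+v}$, equals

$$\mathbb P\bigl(\iota(x_1,x_1+\sqrt bZ)>I(b)+\ell/2\bigr)\le4mv/(b\ell^2).$$

Bound the mean absolute deviation of the first part by its standard deviation, and that of the second by twice its mean. Halving the sum gives (a). ∎

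### B.3 Lower bounds

**Construction.** Fix an integer $n$ with $un\min\pi\ge\max\pi$, and an integer $M\ge2n$. Set $a_*=3/2$ and $\delta=k/(Md)$. For $i=1,\dots,M$, draw independent clouds in $\mathbb R^d$ with variance $i\delta$ and size

$$J_i=\lceil e^{I_i(a_*)}\rceil,\qquad I_i(b)=\tfrac d2\log(1+i\delta/b).$$

Let $P$ be the equal mixture of their empirical laws. Since $I_i(a_*)\le k/3$, every realization has at most $e^k$ atoms once $k$ is large in terms of $M$. Below, $\mathbb E$ averages over the clouds. We assume $k\ge\sqrt d$, so that $w\le2M\delta$.

On $[1,2]$, we have $-I_i'\ge k/(12M)$. Take $h\le1/4$ with $kh^2$ large in terms of $M$. At $b=a_*\pm h$, Lemma B.2 applies with $\ell\gtrsim kh/M$ and $mv\le k$. Form the decoding sets at $a_*-h$, and let $D$ be their union. With $\eta=C_M/(kh^2)$, we obtain two properties.

1. For $b\le a_*-h$, the observation lies in the decoding set of $X$ and in no other, except with average probability at most $\eta$. This uses the independence of $Y$ from the points that were not selected.
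2. For $b\ge a_*+h$,
$$\mathbb E\Bigl\|P_b-\frac1M\sum_{i=1}^M\mathcal N_{b+i\delta}\Bigr\|_{\rm TV}\le\eta,\qquad\mathbb EP_b(D)\le\eta .$$

The last bound follows from the total variation estimate and Lemma B.2(b), because the Gaussian mixture does not depend on the clouds.

**Overlap above the transition.** Put $a''=a_*+h+\delta$, and assume $(n+1)\delta\le1/4$. Let $p_b^\uparrow=n^{-1}\sum_{j=1}^np_{b+j\delta}$. By the choice of $n$,

$$A_{a''}\ge\int_{a''-\delta}^{a''}\pi(b)p_b\,db,\qquad uB_{a''}\ge\int_{a''-\delta}^{a''}\pi(b)p_b^\uparrow\,db .$$

The Gaussian mixtures at $b$ and $b+j\delta$ share $M-j$ components. Property 2 therefore gives $\mathbb E\int\min\{p_b,p_b^\uparrow\}\ge1-n/M-2\eta$. Consequently,

$$\mathbb E\Gamma(a'')\ge(1-u)(1-n/M-2\eta)\int_{a''-\delta}^{a''}\pi(b)\,db. \tag{B.1}$$

**Proof of Theorem 3.1(b).** The upper bounds follow from part (a). For the lower bounds, take $M=2n$, $h=K/\sqrt k$ and $a'=a_*-h-L\delta$, with constants $K$ and $L$ chosen below.

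Let $\widehat X(y)$ be the point whose decoding set contains $y$ if there is exactly one, and zero otherwise. Set $T=\{y:\|y-\widehat X(y)\|^2/d\le a'\}$. For $b\le a_*-h$, property 1 shows that the statistic defining $T$ equals $b\|Z\|^2/d$, except with average probability $\eta$. Chebyshev's inequality gives

$$\int_1^2\mathbb P\bigl(\bigl|b\|Z\|^2/d-b\bigr|\ge|b-a'|\bigr)\,db\lesssim d^{-1/2}.$$

Thus (A.4) with $t=L\delta$ yields

$$\mathbb E\Gamma(a')\lesssim L\delta\eta+d^{-1/2}+M\delta e^{-cL/M}.$$

For $\eta\le1/8$, (B.1) gives $\mathbb E\Gamma(a'')\ge c_u\delta$. Choose $L$ large, then $K$ large, and then $C_u$ large. For $C_u\sqrt d\le k\le d/C_u$, all the size conditions above hold, $[a',a'']\subset[1,2]$, and $\mathbb E\Gamma(a')\le c_u\delta/2$.

By (A.3), some realization of the clouds satisfies

$$\int_{a'}^{a''}\pi(a)\bigl(\operatorname{cov}_u(a)-u\bigr)\,da\gtrsim_u k/d .$$

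This proves the integrated lower bound. Dividing by $a''-a'\lesssim_uk^{-1/2}+k/d$ proves the pointwise lower bound. ∎

**Proof of Theorem 3.1(c).** Since the classes are nested, we may assume $k\le d^{3/4}$. Fix $M$ and choose $h$ with $k^{-1/2}\ll h\ll\delta$. This is possible because $k\gg d^{2/3}$, and it makes $\eta\to0$.

Apply (A.4) at $a_*$ with $T=D$ and $t=L\delta$. Properties 1 and 2 give

$$\mathbb E\Gamma(a_*)\lesssim h+L\delta\eta+M\delta e^{-cL/M}.$$

As $L$ is arbitrary, $\mathbb E\Gamma(a_*)=o(\delta)$. By (A.3) and (B.1), the $\pi$-weighted average of $\mathbb E\operatorname{cov}_u-u$ over $[a_*,a'']$ is at least $(1-u)(1-n/M)-o(1)$. Hence some realization and some $a$ have $\operatorname{cov}_u(a)\ge1-n/M-o(1)$. Let $M\to\infty$. ∎

## C Proofs for Strong Log-Concavity

Let $s_b=\nabla\log p_b$. Write $m_b(y)$ and $\Sigma_b(y)$ for the mean and covariance of $X$ given $Y=y$ at variance $b$. Then

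$$s_b=(m_b-y)/b,\qquad\nabla s_b=\Sigma_b/b^2-I/b .$$

The conditional law is $b^{-1}$-strongly log-concave. Its Poincaré inequality gives $\Sigma_b\preceq bI$, so $s_b$ is Lipschitz. For a symmetric matrix $F$, it also gives

$$\operatorname{Var}\bigl(\langle X-m_b,F(X-m_b)\rangle\mid y\bigr)\le4b^2\|F\|_F^2,$$

$$\operatorname{Var}(\|X-y\|^2\mid y)\le4b\,\mathbb E[\|X-y\|^2\mid y].$$

The conditional law reweights $P$ by a decreasing function of $\|X-y\|$. As observed by Shen (2026), this implies

$$\mathbb E[\|X-y\|^2\mid y]\le\Lambda(y):=\int\|x-y\|^2P(dx).$$

Differentiating a conditional expectation in $b$ gives its conditional covariance with $\|X-y\|^2/(2b^2)$. By Cauchy–Schwarz and the variance bounds above,

$$\|\partial_bm_b\|^2+\|\partial_b\Sigma_b\|_F^2\lesssim\Lambda(y).$$

Also, $\|m_b-y\|^2\le\Lambda(y)$ and $\|\Sigma_b\|_F^2\lesssim d$. Therefore, uniformly on $[a_0,a_1]$,

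$$\|\partial_bs_b(y)\|^2+\|\partial_b\nabla s_b(y)\|_F^2\lesssim d+\Lambda(y). \tag{C.1}$$

Fix $a$ and take $\psi=-s_a/2$. The heat equation becomes

$$\partial_bp_b=-\operatorname{div}(\psi p_b)+r_b,\qquad r_b=\tfrac12\operatorname{div}\bigl(p_b(s_b-s_a)\bigr).$$

Since $\mathbb E_b\Lambda(Y)\le2d/\alpha+3d$, (A.5) and (C.1) give $\int r_b^2/p_b\lesssim_\alpha d(b-a)^2$. Lemma A.3 now yields

$$|\operatorname{cov}_u(a)-u|\lesssim_\alpha d^{-1/2}+\sqrt d\int_0^\infty te^{-ct\sqrt d}\,dt\lesssim_\alpha d^{-1/2}.$$

This proves Theorem 3.2. ∎

## D Proofs for Limit Experiments

### D.1 The Gaussian regime

Let $b=a+t/\sqrt d$. The local limit theorem for the $\chi^2$ law shows that $\sqrt d\,(b\|Z\|^2/d-a)$ tends to $\mathcal N(t,2a^2)$ in total variation. From $b\|Z\|^2$, we can simulate $Y$ by drawing a uniform direction and an independent $X$. So the Gaussian shift asymptotically simulates the local experiment.

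Conversely, Lemma A.1 and $k\ll\sqrt d$ show that $\sqrt d\,(\|Y-\hat x(Y)\|^2/d-a)$ converges in law to $\mathcal N(t,2a^2)$. Adding independent $\mathcal N(0,\epsilon)$ noise gives convergence in total variation to $\mathcal N(t,2a^2+\epsilon)$. Letting $\epsilon\to0$ proves Theorem 3.3(a).

### D.2 Necessity

Convolution with $\mathcal N_\delta$ maps $P_{a+t\delta}$ to $P_{a+(t+1)\delta}$ for every $t$. By the triangle inequality for deficiency, every local limit is Markov.

In case (b), apply Lemma B.1 with $e^{2\tau}=a/(a+\delta)$. The flow maps $P_{a+(t+1)\delta}$ to within $O(\delta\sqrt k)=o(1)$ of $P_b$, where $b=a+t\delta+O(|t|\delta^2)$. Data processing and Pinsker's inequality give

$$\|P_b-P_{a+t\delta}\|_{\rm TV}\lesssim|t|\delta^2\sqrt d .$$

This tends to zero because $\delta^3=(\delta^2k)(\delta/k)=o(1/d)$. Every local limit is therefore shift-invariant.

### D.3 Reduction to finite models

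By a diagonal argument, it suffices to approximate $Q$ on one finite window, to any fixed accuracy, for all large $d$. Relabel the window as $t=0,\dots,n$. Its variances are $b_t=b_0+t\delta$, where $b_0\to a$.

We use two finite models. Draw a pair $(U,\omega)$ whose law does not depend on $t$. Here $U$ is uniform on $\{1,\dots,M\}$, and $\omega=(\omega_1,\dots,\omega_N)$ has entries in a finite alphabet $\mathcal Z$. Put $s=t+U$.

- The *permanent model* reveals $(s,\omega)$.
- The *erasing model* reveals $(s,(\omega_j)_{j\ge s})$.

The law of $s$ is within $n/M$ in total variation of the uniform law on $\{1,\dots,M\}$.

We also need a quantization fact. For finitely many laws and $\epsilon>0$, there is a finite-valued statistic $\phi$ from which one kernel reproduces each law within $\epsilon$. Indeed, partition the space so that their densities with respect to their sum are nearly constant on each cell. Then resample from that sum conditioned on the observed cell.

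**Shift-invariant experiments.** Given $U$, draw $\xi\sim Q_{-U}$. Take $N=1$ and $\omega=\phi(\xi)$, where $\phi$ quantizes $Q_{-M},\dots,Q_{-1}$. The permanent model is then within $\epsilon$ of observing $(s,\xi)$.

Given $s$, the variable $\xi$ has law $Q_{t-s}$. At an additional cost $n/M$, replace the law of $s$ by the uniform law on $\{1,\dots,M\}$, keeping this conditional law. For each $s$, shift invariance makes $(Q_{t-s})_t$ equivalent to $(Q_t)_t$. Hence both deficiencies between the permanent model and $Q$ are at most $\epsilon+n/M$.

**Markov experiments.** Choose a kernel $K$ with $\|Q_tK-Q_{t+1}\|_{\rm TV}\le\epsilon/n$ for $0\le t<n$. Independently of $U$, run a chain $(\xi_j)$ with this kernel from $\xi_0\sim Q_0$. The law of $\xi_t$ is within $\epsilon$ of $Q_t$ on the window.

Let $\phi$ quantize $Q_0,\dots,Q_n$. Take $N=M+n$ and $\omega_j=\phi(\xi_{j-U})$ for $j\ge U$, with a fixed symbol in earlier positions. The erasing model reveals

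$$s,\quad\phi(\xi_t),\ \phi(\xi_{t+1}),\ \dots,\ \phi(\xi_{t+N-s}).$$

From $\phi(\xi_t)$, we reproduce $Q_t$ within $2\epsilon$. Conversely, given a draw from $Q_t$, choose $s$ uniformly from $\{1,\dots,M\}$ and run the chain for $N-s$ steps. This reproduces the erasing model within $\epsilon+n/M$.

Since $\epsilon$ and $M$ are arbitrary, it remains to realize any fixed permanent model in case (b), and any fixed erasing model in case (c).

### D.4 Realization by signal laws

Split the coordinates into blocks $1,\dots,N$ of size $m=\lfloor d/(N+1)\rfloor$ and a block $0$ containing the rest. Draw $(U,\omega)$ and set $X=X'+X''$, with the two terms conditionally independent.

**Hiding the offset.** For each value of $U$, take a cloud in $\mathbb R^d$ with variance $U\delta$ and size $\lfloor e^{k/4}\rfloor$. Let $X'$ be uniform on that cloud. Since $d\delta=o(k)$ and $k\to\infty$, Lemma B.2(a) applies with $\varepsilon\to0$. Given $U$, the law of $X'+\sqrt{b_t}Z$ is therefore within $o(1)$ of $\mathcal N_{b_s}$.

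**Storing the symbols.** Let $X''$ vanish on block $0$. On block $j\ge1$, draw it independently from a law $\mu_{j,\omega_j}$ specified below. Given $(U,\omega)$, and up to total variation error $o(1)$, the blocks of $Y$ are independent with laws

$$\mathcal N_{b_s},\qquad\mu_{1,\omega_1}*\mathcal N_{b_s},\quad\dots,\quad\mu_{N,\omega_N}*\mathcal N_{b_s}. \tag{D.1}$$

Since $\delta\sqrt d\to\infty$, the norm of block $0$ determines $s$ with probability tending to one.

**The permanent model.** Take the $\mu_{j,z}$, for $z\in\mathcal Z$, to be point masses whose mutual distances tend to infinity. Then $Y$ determines $(s,\omega)$ with probability tending to one. Conversely, $(s,\omega)$ suffices to simulate (D.1).

**The erasing model.** Set $v=k/(4d)$ and $I(b)=\frac m2\log(1+v/b)$. Take the $\mu_{j,z}$ to be the empirical laws of independent clouds in $\mathbb R^m$, with variance $v$ and size

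$$J_j=\bigl\lceil e^{I(b_j+\delta/2)}\bigr\rceil .$$

At both $b_j$ and $b_{j+1}$, Lemma B.2 applies with $\ell\gtrsim_Nk\delta$ and $mv\le k$. Its error tends to zero because $k\delta^2\to\infty$.

If $j\ge s$, part (b) of that lemma and a union bound over the alphabet recover $\omega_j$ from block $j$. If $j<s$, part (a) shows that the block is within $o(1)$ of $\mathcal N_{b_s+v}$, whatever the value of $\omega_j$. Thus $Y$ determines $(s,(\omega_j)_{j\ge s})$ with probability tending to one, and this information simulates (D.1) with error $o(1)$.

**Completion of the construction.** There are finitely many error terms, each with expectation tending to zero over the clouds. Fix a realization for which their sum is at most its expectation. The resulting signal law has at most $M(2|\mathcal Z|)^Ne^{k/2}\le e^k$ atoms for large $d$. It therefore belongs to $\mathcal P_{\rm LD}(k)$, which completes the proof of Theorem 3.3. ∎
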